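# Growth of the relative orientation error along kinematic chains tracked from inertial data

Claude

*Autonomous unpublished manuscript*

## Abstract

Inertial sensors determine the relative orientation of two jointed segments, without magnetometers, when the specific force of the joint changes direction. Applied joint by joint, this makes a chain of any length observable, but it does not say how accurately distant segments can be related. In this work we determine that accuracy up to constant factors. We consider serial chains with spherical joints, segments of comparable length, known sensor locations, white measurement noise and bounded biases. The motion is unknown, has bounded specific forces with bounded derivatives, and persistently excites every joint. For segments of fixed length and unbiased sensors with noise level $\sigma$, the minimax mean squared error across $N$ joints, from a record of duration $T\ge2$, is of order $\min\{1,\sigma^2(\log 2N+N/T)\}$. Given enough data, errors thus accumulate only logarithmically. If instead the total length is fixed, the order of the error does not depend on $N$, as long as $\sigma^2\log 2N$ is small. We also determine the effect of the biases. The results hold for the nonlinear sensor model and are attained by an explicit estimator.

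## 1 Introduction

Inertial measurement units (IMUs) are used to track limbs, manipulators and slender robots that carry many sensors along their length [2, 3]. Since magnetic fields are often disturbed, there is considerable interest in methods that use only gyroscopes, accelerometers and the connections between the segments.

Kok, Eckhoff, Weygers and Seel [1] showed that the relative orientation of two adjacent segments is observable whenever the specific force of their joint centre is linearly independent of its derivative. With perfect measurements, this settles the matter for longer serial chains as well, because the joint rotations can be multiplied. With noisy measurements, every factor brings an error. Our interest lies in the question that this raises: *if every joint satisfies the condition of [1], how long a chain can be tracked?*

One might expect the error variance to be proportional to the number of joints $N$, which would limit $N$ to order $\sigma^{-2}$. We show that, for unbiased sensors and a long record, the limit is exponential in $\sigma^{-2}$. The reason is that each inner sensor serves two joints. The drift of its gyroscope enters the two joint rotations with opposite signs, so joints far from the ends can be averaged over long times. On short segments, most of the accelerometer error cancels in a similar way.

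Under the assumptions of Section 3, this work makes three contributions:

1. We prove a lower bound for all filters and smoothers in terms of the noise level, the bias level, the segment length, the chain length and the duration of the record.
2. We construct a non-iterative estimator that attains this bound up to a constant factor whenever $\sigma^2\log 2N$ is small. For a fixed segment length, this determines the order of the error for every $N$.
3. We deduce how much data logarithmic growth requires, and that within the same range of $N$, subdividing a chain of given length does not change the order of the error.

## 2 Related work

### 2.1 Magnetometer-free tracking of long chains

The joint constraint has been used in filters and smoothers for a single joint [4] and in invariant filters for articulated systems [5]; see [2] for a recent survey. The analysis in [1] is noise-free, and its simulations and experiments involve two segments. For manipulators with IMUs and encoders, Yaqubi et al. [6] derive a mean-square upper bound for a specific filter, with one term for each upstream link. We are not aware of earlier work that determines how the best achievable accuracy depends on the length of the chain.

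### 2.2 Estimation from relative measurements on grids

Joints relate neighbouring segments, and gyroscopes relate neighbouring times. A chain observed over time therefore resembles a planar grid of relative measurements. For real-valued unknowns on such a grid, the least-squares error grows logarithmically [7, 8]. For rotations, Boumal et al. [9] give Cramér–Rao bounds. Abbe et al. [8] show that long-range recovery is possible at small noise in three or more dimensions, and impossible for $SO(2)$ in two.

These results assume independent and suitably unbiased edge measurements. Rotations computed from inertial data have dependent, anisotropic and generally biased errors, whose laws depend on the unknown motion. A bias of order $\sigma^2$ per joint would already destroy the logarithmic rate.

Our proof is self-contained but borrows three ideas. We remove nonlinear bias by adding imaginary noise, following Stefanski [10]. We combine rotations by a block average of the kind used by Balaban in lattice gauge theory [11]. The lower bound uses a logarithmic twist, as in arguments of Mermin–Wagner type [8, 12], which here has to be realised by a motion that keeps all joints connected.

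## 3 Modelling

### 3.1 The chain and its sensors

We consider a serial chain whose segments are labelled by consecutive integers including $0,\dots,N$, with $N\ge1$. The IMU on segment $i$ has position $p_i$ and orientation $R_i$, with $\dot R_i=R_i[\omega_i\times]$. The known vectors $r_i^-$ and $r_i^+$ point from the sensor to the two ends of the segment. Joint $i$ is spherical:

$$p_i+R_ir_i^+=p_{i+1}+R_{i+1}r_{i+1}^-. \tag{1}$$

Units are fixed throughout, and $|\cdot|$ is the Euclidean or Frobenius norm. For some $0<\ell\le1$ we assume

$$|r_i^\pm|\le\ell\le|r_i^+-r_i^-|.$$

We write $L=N\ell$, which measures the length of the chain between segments $0$ and $N$.

On $[0,T]$, with $T\ge2$, the sensors deliver

$$\mathrm dy_i=\begin{pmatrix}\omega_i\\ R_i^{\mathsf T}(\ddot p_i-g)\end{pmatrix}\mathrm dt+b_i\,\mathrm dt+\sigma\,\mathrm dW_i. \tag{2}$$

Here $g$ is gravity, the $W_i$ are independent standard Brownian motions in $\mathbb R^6$, and $\sigma>0$ is known. The constant biases $b_i$ are unknown and satisfy $|b_i|\le b$. This is the measurement model of [1] in continuous time.

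### 3.2 Admissible motions

Let $f_i=\frac{\mathrm d^2}{\mathrm dt^2}(p_i+R_ir_i^+)-g$ be the specific force of joint $i$. We call a smooth motion satisfying (1) *admissible* if

$$|\ddot p_i-g|,\ |f_i|,\ |\dot f_i|,\ |\ddot f_i|\le M,\qquad \int_{t-1}^{t}|f_i\times\dot f_i|\,\mathrm dt'\ge\kappa \tag{3}$$

for all sensors, joints and times. The integral is the continuous-time form of the excitation metric $o_t$ of [1]. We fix $M>|g|+2$ and $0<\kappa<1$. No dynamic model of the chain is assumed.

## 4 Accuracy analysis

Fix $t_*\in[0,T]$. The case $t_*=T$ is filtering, and earlier times correspond to smoothing.

**Definition 1.** Let $\theta$ be the angle between an estimate and the relative orientation $R_0(t_*)^{\mathsf T}R_N(t_*)$. The *minimax error* is $\mathcal R=\inf\sup\mathbb E\,\theta^2$. The infimum is over all, possibly randomised, estimators that use the data (2). The supremum is over all admissible motions and biases.

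**Theorem 1.** *Let*

$$\varrho=\sigma^2\Big(1+\ell\log(1+L)+\frac{\ell L}{T}\Big)+b^2(1+L)^2 .$$

*There are constants $c,C>0$, depending only on $M$, $\kappa$ and $g$, such that for every chain as in Section 3:*

1. *$\mathcal R\ge c\min\{1,\varrho\}$;*
2. *$\mathcal R\le C\min\{1,\varrho\}$, provided that $\sigma^2\log 2N\le c$.*

**Corollary 1.** *With constants that also depend on $\ell$, and for all $N$, $\sigma$, $b$ and $T\ge2$,*

$$\mathcal R\asymp\min\Big\{1,\ \sigma^2\Big(\log 2N+\frac NT\Big)+b^2N^2\Big\}.$$

*Proof.* For fixed $\ell$, the right-hand side is comparable to $\min\{1,\varrho\}$. If $\sigma^2\log2N>c$, the upper bound follows from $\theta\le\pi$. ∎

We prove part 1 of the theorem in Section 4.1 and part 2 in Sections 4.2–4.4. The values of $c$ and $C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

### 4.1 Motions that are hard to tell apart

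Suppose that two admissible motions have relative orientations an angle $\alpha$ apart. Let $\mathcal E$ be the squared $L^2$ distance between their noise-free readings, biases included, summed over the sensors. The Kullback–Leibler divergence between the two data laws is $\mathcal E/2\sigma^2$. Pinsker's inequality and Le Cam's two-point argument [13] give

$$\mathcal E\le\sigma^2\quad\Longrightarrow\quad\mathcal R\ge\alpha^2/8. \tag{4}$$

Shift time so that $t_*=0$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

*The reference motion.* Identify the horizontal plane with $\mathbb C$ and put $m=\lceil\pi/\ell\rceil$. Place joint $i$ at the horizontal position $-e^{\mathrm i\pi(i+1)/m}$. Successive positions are at most $\ell$ apart, so the heights can be chosen to fit the segment lengths. Let this helix rotate rigidly about the vertical axis at unit rate.

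Then $|f_i\times\dot f_i|\ge1$, and (3) holds with a margin. The perturbations below change all quantities in (3) by $O(\alpha)$. They are therefore admissible for $\alpha\le\alpha_0$, where $\alpha_0$ is a constant.

*Turning one segment.* Turn segment $N$ about the line through its ends by the angle $\alpha\chi(t)$. This gives $\mathcal E\le C\alpha^2$. Turning it by the constant angle $\alpha$ instead changes its readings by a constant of size at most $C\alpha$, which a bias cancels if $C\alpha\le b$. Hence

$$\mathcal R\ge c\min\{1,\sigma^2+b^2\}.$$

This proves part 1 if $N<m$, since then $L<5$. Assume from now on that $D=\lfloor N/m\rfloor\ge1$, so that $D\asymp L\asymp1+L$.

*Twisting the chain.* Segments $km,\dots,km+m-1$ form a half-turn from $-(-1)^k$ to $(-1)^k$. We move this half-turn rigidly, at constant height, by

$$z\mapsto e^{\mathrm it}(w_kz+q_k),\qquad w_k=e^{\mathrm i\phi_k},\qquad q_k=\sum_{j\ge k}(-1)^j(w_{j+1}-w_j).$$

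Here $\phi_k(t)=\Phi(k+\frac12,t)$ for $k\in\mathbb Z$, where $\Phi(x,t)$ is even in $x$ and vanishes for $|x|\ge D$. Since $q_k-q_{k+1}=(-1)^k(w_{k+1}-w_k)$, the constraint (1) holds exactly.

Evenness gives $q_{-1-k}=q_k$. Grouping the terms of $q_k$ in pairs produces second differences. For $k\ge0$ and every order $a\ge0$, it follows that

$$|\partial_t^aq_k|\le\int_{k+1/2}^\infty|\partial_x^2\partial_t^ae^{\mathrm i\Phi}|\,\mathrm dx. \tag{5}$$

The half-turn rotates at rate $1+\dot\phi_k$. In its own frame, the point $z$ has horizontal acceleration

$$\big(\mathrm i\ddot\phi_k-(1+\dot\phi_k)^2\big)z+\bar w_k(\ddot q_k+2\mathrm i\dot q_k-q_k).$$

Each of its $m$ sensors therefore deviates from the reference readings by at most

$$C\big(|\dot\phi_k|+|\ddot\phi_k|+|q_k|+|\dot q_k|+|\ddot q_k|\big). \tag{6}$$

We use two profiles. Both have $\phi_0(0)=\alpha$ and $\phi_D(0)=0$, so both change the relative orientation by $\alpha$.

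First take $\Phi=\alpha\chi(x/D)$. By (5) and (6), the readings change by constants of size at most $C\alpha/D$, on at most $2D$ half-turns. Without biases, $\mathcal E\le CmT\alpha^2/D$. If $C\alpha/D\le b$, biases can make $\mathcal E=0$. Thus (4) gives

$$\mathcal R\ge c\min\{1,\sigma^2\ell L/T+b^2L^2\}.$$

Next put $J=1+\lfloor\log_2D\rfloor$, $r=\sqrt{x^2+t^2}$ and

$$\Phi=\frac\alpha J\sum_{j=0}^{J-1}\chi(2^{-j}r).$$

Derivatives of $\Phi$ and of $e^{\mathrm i\Phi}$ of order $a\ge1$ are bounded by $C_a\alpha J^{-1}r^{-a}$ and vanish for $r\ge D$. By (5), expression (6) is at most $C\alpha/(Jr)$, evaluated at $x=k+\frac12$, and vanishes for $r\ge D$. Consequently

$$\mathcal E\le\frac{Cm\alpha^2}{J^2}\sum_{k=0}^{D-1}\int_{\mathbb R}\frac{\mathrm dt}{(k+\frac12)^2+t^2}\le\frac{Cm\alpha^2}{J},$$

and $\mathcal R\ge c\min\{1,\sigma^2\ell\log(1+L)\}$. The three lower bounds together prove part 1. ∎

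### 4.2 From inertial data to a grid of rotations

In part 2, $\sigma$ is small by hypothesis. We may also assume that $b(1+L)$ is small, since otherwise the claim follows from $\theta\le\pi$. By shifting and, if necessary, reversing time, we may take $t_*=0$ with data on $[0,T/2]$. We use only segments $0,\dots,N$ and redefine $r_0^-=r_0^+$ and $r_N^+=r_N^-$.

*Wahba's problem in holomorphic form.* There is a fixed row vector $\varphi$ of functions in $C_c^\infty(0,1)$ with the following property. When $\varphi$ is shifted to any unit window, the moment matrix

$$u_i=\int f_i\,\varphi\,\mathrm dt$$

has second singular value at least $c$. Indeed, the functions allowed by (3) have compact closure in $C^1[0,1]$. No member of this closure takes its values in a one-dimensional subspace, so each has two independent moments. A finite subcover supplies $\varphi$. Integration by parts also gives $|u_i-u_{i-1}|\le C\ell$.

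For complex matrices, using the principal square root and the cofactor matrix, define

$$\operatorname{pol}X=X(X^{\mathsf T}X)^{-1/2},\qquad \mathcal W(Z,Z')=\operatorname{pol}(H+\operatorname{cof}H),\quad H=ZZ'^{\mathsf T}.$$

For $G,G'\in SO(3,\mathbb C)$ we have

$$\operatorname{pol}(GXG')=G(\operatorname{pol}X)G',\qquad \mathcal W(GZ,G'Z')=G\,\mathcal W(Z,Z')\,G'^{-1}. \tag{7}$$

For $Z=Z'=u_i$, the matrix $H+\operatorname{cof}H$ is uniformly positive definite. Hence $\mathcal W(u_i,u_i)=I$, and $\mathcal W$ is holomorphic and bounded within a fixed distance of $(u_i,u_i)$.

*Imaginary noise.* Draw independent standard Brownian motions $W'$ and $W''$. Form the *pilot data* $y-\sigma W'$ and the *working data* $y+\sigma W'+\mathrm i\sqrt2\sigma W''$. The two are independent. The working noise is a complex Brownian motion, whose law is invariant under multiplication by unit complex numbers.

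Let $z_{\omega,i}$ and $z_{a,i}$ be the gyroscope and accelerometer parts of the working data. On each window $[t,t+1]$ with integer $t$, compute, in the Itô sense,

$$\mathrm dU_i=U_i[\mathrm dz_{\omega,i}\times],\quad U_i(t)=I,\qquad Z_i^\pm=\int U_i\,\mathrm dz_{a,i}\,\varphi+\int U_ir_i^\pm\,\ddot\varphi\,\mathrm dt'.$$

From here on, $R_i$ means $R_i(t)$. Collect the errors of this sensor and window in

$$\xi_i=\Big(R_iU_i(t+1)R_i(t+1)^{\mathsf T}-I,\ \ R_iZ_i^--u_{i-1},\ \ \frac{R_i(Z_i^+-Z_i^-)-(u_i-u_{i-1})}{\ell}\Big).$$

With perfect measurements, $\xi_i=0$ by integration by parts.

For the analysis, multiply the working noise by $\zeta\in\mathbb C$. If $U_i^0$ is the real solution at $\zeta=0$, then $U_i=E_iU_i^0$ with $\mathrm dE_i=\sqrt2\zeta\sigma E_i[\mathrm d\mathsf B\times]$, where $\mathsf B$ is a complex Brownian motion. Picard iteration and the Burkholder–Davis–Gundy inequality, whose constant is $O(\sqrt p)$, give

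$$\xi_i(\zeta)=\sum_{r\ge0}\zeta^r\xi_{i,r},\qquad|\xi_{i,0}|\le Cb,\qquad\|\xi_{i,r}\|_p\le\frac{(C\sigma\sqrt p)^r}{\sqrt{(r-1)!}}\quad(r\ge1).$$

Thus $\Sigma_i=\sum_{r\ge1}2^r|\xi_{i,r}|$ satisfies $\|\Sigma_i\|_p\le C\sigma\sqrt p$ for $2\le p\le\sigma^{-2}$. For a small fixed $\delta'>0$, Markov's inequality gives $\mathbb P(\Sigma_i>\delta')\le e^{-c/\sigma^2}$. The same estimates hold for the pilot data.

In the analysis we replace $\xi_i(\zeta)$ by $\xi_{i,0}$ whenever $\Sigma_i>\delta'$. After this replacement, $\|\xi_i(1)-\xi_i(0)\|_p\le C\sigma\sqrt p$ for all $p\ge2$.

*Merging short segments.* Fix a small constant $\lambda$. Divide the segments into the smallest number $n$ of consecutive groups of size at most $\max\{1,\lambda/\ell\}$, with sizes as equal as possible. Then $n\le C(1+L)$. If $n\ge2$, every group has size of order $1/\ell$. We use the first $h=\min\{n,\lfloor T/2\rfloor\}$ windows.

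Consider one group in one window, and temporarily label its segments $1,\dots,m$. Let $Z_*$ be the matrix $Z_1^-$ computed from the pilot data. Define

$$\Gamma_1=I,\qquad\Gamma_{i+1}=\Gamma_i\,\mathcal W(Z_i^+,Z_*)\,\mathcal W(Z_{i+1}^-,Z_*)^{-1},$$

$$\bar Z^+=\frac1m\sum_i\Big(\Gamma_iZ_i^++\sum_{j>i}\Gamma_j(Z_j^+-Z_j^-)\Big),\qquad\bar Z^-=\bar Z^+-\sum_j\Gamma_j(Z_j^+-Z_j^-).$$

The pairs (group, window) are the nodes of a grid with $n$ columns and $h$ rows. To an edge $e=(x,x')$ we assign

$$Y_e=\begin{cases}\mathcal W(\bar Z_x^+,\bar Z_{x'}^-)&\text{along the chain},\\[2pt] \operatorname{pol}\big(\frac1m\sum_i\Gamma_{i,x}\,U_i(t+1)\,\Gamma_{i,x'}^{-1}\big)&\text{from window }t\text{ to }t+1.\end{cases}$$

*Errors of the edges.* We condition on pilot data for which $u_*=R_1Z_*$ is within $\lambda$ of $u_0$ at every node. The probability that this fails, or that some $\xi_i$ has been replaced, is at most $2(N+1)^2e^{-c/\sigma^2}$. This is at most $\sigma^2$ if the constant in part 2 is small enough.

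Put $F_i^\pm=\mathcal W(R_iZ_i^\pm,u_*)$, $F_*=\mathcal W(u_0,u_*)$ and $S_i=(F_i^-)^{-1}F_i^+$. For $m=1$, only $F_1^-$ and $F_*$ are needed. For $m\ge2$, all moment matrices of the group are within $C\lambda$ of $u_*$, so these quantities are defined if $\lambda$ is small. By (7),

$$\Gamma_i=G\gamma_iR_i,\qquad G=R_1^{\mathsf T}F_1^-F_*^{-1},\qquad\gamma_i=F_*S_1\cdots S_{i-1}(F_i^-)^{-1}. \tag{8}$$

Regard the $\xi_j$ as free variables in a small fixed ball. There $S_j=I+O(\ell)$, and Cauchy's estimate gives $\partial S_j/\partial\xi_j=O(\ell)$. At $\xi=0$ we have $\gamma_i=I$. Since $m\ell\le1$,

$$\partial\gamma_i/\partial\xi_i=O(1),\qquad\partial\gamma_i/\partial\xi_j=O(\ell)\quad(j\ne i). \tag{9}$$

It follows that $G^{-1}\bar Z^-$ and $G^{-1}\bar Z^+$ equal $u_0$ and $u_m$ at $\xi=0$, and that all their partial derivatives are $O(1/m)$. Likewise, the average in a time edge, multiplied by $G_x^{-1}$ on the left and $G_{x'}$ on the right, equals $I$ at $\xi=0$ and has partial derivatives $O(1/m)$. By (7),

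$$Y_e=G_x\,e^{A_e}\,G_{x'}^{-1}, \tag{10}$$

where $A_e$ is skew-symmetric, is holomorphic in $O(1/\ell)$ of the $\xi_j$, vanishes at $\xi=0$, and has partial derivatives $O(\ell)$.

Substitute $\xi_j(\zeta)$, so that the computed $Y_e$ corresponds to $\zeta=1$. For any prescribed $\delta>0$, a sufficiently small $\delta'$ gives the following properties, with $s=C\sigma\sqrt\ell$ and $\beta=Cb$.

- **(A1)** The nodes carry independent noise, and $A_e$ depends only on the noise at the ends of $e$.
- **(A2)** The functions $A_e(\zeta)$ are holomorphic near the closed unit disc, on which $|\partial_\zeta A_e|\le\delta$. Their joint law is invariant under rotations of $\zeta$.
- **(A3)** $A_e(0)$ is real and deterministic, $|A_e(0)|\le\beta$, and $\|A_e(1)-A_e(0)\|_p\le s\sqrt p$ for $p\ge2$.

Only the last inequality needs an argument. By (A2) and the mean value property, $\mathbb EA_e(1)=A_e(0)$. Reveal the independent $\xi_j$ one at a time. The resulting $O(1/\ell)$ martingale increments are conditionally sub-Gaussian with parameter $C\sigma\ell$. Their sum is therefore sub-Gaussian with parameter $C\sigma\sqrt\ell$.

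### 4.3 Averaging over scales

Call the grid level $0$. A node $x$ of level $k+1$ is a complete block $2x+\{0,1\}^2$ of nodes of level $k$. Level $k$ has $n_k=\lfloor n/2^k\rfloor$ columns, and the last level is $K=\lfloor\log_2h\rfloor$.

For $z$ in block $x$, let $P_z$ be the product of the edge matrices along the shortest path from $2x$ to $z$ that moves along the chain first. For a coordinate direction $v$, set

$$Y^{k+1}_{x,x+v}=\operatorname{pol}\Big(\frac14\sum_{z\text{ in block }x}P_z\,Y^k_{z,z+v}\,Y^k_{z+v,z+2v}\,P_{z+2v}^{-1}\Big).$$

Let $\hat Y$ be the following product along row $0$. Take all edges of level $K$. Then, for $k=K-1,\dots,0$, take the one or two edges of level $k$ from column $2(n_{k+1}-1)$ to column $n_k-1$.

**Lemma 1.** *There are absolute constants $\delta,c_0,C>0$ with the following property. If (10) and (A1)–(A3) hold, $h\le n$, $s^2\log2n\le c_0$ and $\beta n\le c_0$, then $\Pi=G_{(0,0)}^{-1}\hat YG_{(n-1,0)}$ satisfies*

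$$\mathbb E\min\{1,|\Pi-I|^2\}\le C\big(s^2(\log2h+n/h)+\beta^2n^2\big).$$

*The minimum is read as $1$ if $\hat Y$ is undefined.*

*Proof.* We choose an absolute constant $C_0$ in Step 3, then $\delta$ small, and finally $c_0$ small. In particular, $s$ is small.

**Step 1: the error recursion.** Let $a_x^k$ be the average, over the four paths defining the $P_z$, of the sum of $A_e^k$ along the path. Put $G_x^{k+1}=G_{2x}^ke^{a_x^k}$. By (7), representation (10) passes to the next level, with $A^{k+1}=\Psi(A^k)$. Each component of $\Psi$ is a fixed holomorphic function, defined near zero, of the ten edges within two adjacent blocks. We call these edges the *parents*.

To first order, $\operatorname{pol}(I+X)=I+(X-X^{\mathsf T})/2$, and the terms $a_x^k$ cancel the contributions of the $P_z$. So $\Psi(0)=0$, and its derivative $Q$ at zero averages four straight paths of length two. By induction, $Q^j$ averages $4^j$ straight paths of length $2^j$.

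The entries of $Q^j$ thus lie in $[0,2^{-j}]$, its row sums are $2^j$, and its column sums are at most $2^{-j}$. Hence its operator norm is at most one, and so is the Euclidean norm of each row.

Let $\mu^k=A^k(0)$. From $|\mu^{k+1}|_\infty\le2|\mu^k|_\infty+C|\mu^k|_\infty^2$ and $2^K\beta\le c_0$ we obtain

$$|\mu^k|_\infty\le\epsilon_k:=2^{k+1}\beta,\qquad\sum_{k\le K}\epsilon_k\le4c_0.$$

**Step 2: exact centring.** Call an edge *good* if its parents are good and $\sup_{|\zeta|\le1}|A_e^k(\zeta)-\mu_e^k|\le\delta$. All edges of level $0$ are good. Set $X_e^k=A_e^k(1)-\mu_e^k$ on good edges and $X_e^k=0$ otherwise.

Goodness is invariant under rotations of $\zeta$. By (A2) and the mean value property, *every holomorphic function of the $X_e^k$ that vanishes at zero has mean zero*. This applies to $X^k$ and to

$$B^k=\Psi(\mu^k+X^k)-\Psi(\mu^k)-QX^k.$$

Each component of $B^k$ is the sum of two centred terms. One is linear in the parents, with coefficients $O(\epsilon_k)$. The other is bounded by $C\max|X^k_{e'}|^2$, the maximum being over the parents.

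If the parents of $e$ are good, then for $1\le j\le k$,

$$A_e^k(1)-\mu_e^k=(Q^jX^{k-j})_e+\sum_{l=0}^{j-1}(Q^lB^{k-1-l})_e. \tag{11}$$

At every level, an edge variable depends only on the noise within its two end nodes. The edges therefore split into four matchings, within each of which the variables are independent.

**Step 3: the errors do not grow.** We prove by induction on $k\le K$ that:

- (a) $\|X_e^k\|_p\le C_0s\sqrt p$ for all $p\ge2$;
- (b) with probability at least $1-s^{16}$, all edges up to level $k$ are good;
- (c) the covariance matrix of the real coordinates of $X^k$ has operator norm $v_k\le9s^2$.

These hold at level $0$, where the four matchings give $v_0\le8s^2$.

We use the inequalities of Hoeffding and Bernstein [14, Chapter 2] in moment form. For independent centred $V_i$ and weights with $|w|\le1$, the norm $\|\sum w_iV_i\|_p$ is at most

- $Ca\sqrt p$, if $\|V_i\|_q\le a\sqrt q$ for all $q\ge2$;
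- $Ca(\sqrt p+p|w|_\infty)$, if $\|V_i\|_q\le aq$ for all $q\ge2$;
- $C(a\sqrt p+p|w|_\infty)$, if $|V_i|\le1$ and $\|V_i\|_2\le a$.

Let $H_e$ be the right-hand side of (11) with $j=\min\{k,\lceil2\log_2(1/s)\rceil\}$. Its first term has $L^p$ norm at most $C(s\sqrt p+s^2p)$. This follows from (A3) if $j=k$, and from (c) and the third inequality otherwise. By (a), the term with index $l$ has norm at most

$$CC_0\epsilon_{k-1-l}\,s\sqrt p+CC_0^2s^2(\sqrt p+2^{-l}p).$$

Hence, with an absolute $C_1\ge1$ that does not depend on $C_0$,

$$\|H_e\|_p\le C_1s\sqrt p\,\big(1+C_0^2(js+c_0+s\sqrt p)\big).$$

Take $C_0=3C_1$, $\delta\le1/C_0$, and $c_0$ so small that $C_0^2(js+c_0)\le1$. Then $\|H_e\|_p\le C_0s\sqrt p$ for $p\le C_0^{-4}s^{-2}$. Since $|X_e^k|\le|H_e|$, this proves (a) in that range. For larger $p$, use $|X_e^k|\le\delta$.

Markov's inequality now gives $\mathbb P(|H_e|>\delta/2)\le e^{-c\delta^2/s^2}$. If the parents of $e$ are good, the chain rule gives $|\partial_\zeta A_e^k|\le C^k\delta$. If $e$ itself is not good, the maximum principle then shows that $|A_e^k-\mu_e^k|>\delta/2$ at one of $C^k$ fixed points of the unit circle. By rotation invariance, each point can be treated as $\zeta=1$. A union bound over the first edge that fails gives probability at most $(2n)^Ce^{-c\delta^2/s^2}\le s^{16}$. This proves (b).

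For (c), let $\tau_k$ be the largest modulus of the expectation of a product of three real coordinates of $X^k$. By (a), $\tau_k\le Cs^3$. Such an expectation vanishes unless the three edges form a connected set. An edge meets at most seven edges, itself included, so it lies in at most $3\cdot7^2=147$ connected ordered triples as the first member.

For $k\ge9$, equation (11), (a) and (b) give

$$\|X_e^k-(Q^9X^{k-9})_e\|_4\le C(s^2+\epsilon_ks).$$

Using the row sum of $Q^9$ for one factor and the entry bound for the other two, we find

$$\tau_k\le\tfrac{147}{512}\,\tau_{k-9}+C(s^4+\epsilon_ks^3),\qquad\text{so that}\qquad\sum_{j\le k}\tau_j\le C(s^3+ks^4).$$

Each component of $X^k-QX^{k-1}$ consists of a linear term with coefficients $O(\epsilon_k)$, a quadratic form in the parents, and a remainder with $L^2$ norm $O(s^3)$. The covariances of $X^k$ and $QX^{k-1}$ therefore differ entrywise by at most $C(\epsilon_ks^2+\tau_{k-1}+s^4)$. Their difference is symmetric and has boundedly many nonzero entries per row. Since $\|Q\|\le1$,

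$$v_k\le v_{k-1}+C(\epsilon_ks^2+\tau_{k-1}+s^4).$$

Summing gives $v_k\le8s^2+C(c_0s^2+s^3+ks^4)\le9s^2$, because $ks^2\le2c_0$. This closes the induction.

**Step 4: distant levels are nearly independent.** For $j<K$, consider the nodes of level $0$ in the first $2^{j+1}$ rows. Among them, take either the columns below $2^{j+1}$ (left end) or the columns from $2^{j+1}(n_{j+1}-1)$ onwards (right end). In both cases their noise generates an increasing family of $\sigma$-fields $\mathcal F_j$.

Resample this noise independently, and let $\Delta_k$ be the largest resulting change of an $X_e^k$. At each level $k>j$, only one node, and hence at most four edges, can be affected. If all edges are good in both samples, (11) gives

$$\Delta_k\le4\cdot2^{-(k-j-1)}\Delta_{j+1}+C(\delta+c_0)\sum_{l=j+1}^{k-1}2^{-(k-l)}\Delta_l.$$

For small $\delta$ and $c_0$, induction yields $\Delta_k\le8(3/4)^{k-j-1}\Delta_{j+1}$.

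Let $\eta$ be a centred function of $X^k$ that is $C$-Lipschitz in the maximum norm. Its resampled version is centred and independent of $\mathcal F_j$. By (a) and (b),

$$\|\mathbb E[\eta\mid\mathcal F_j]\|_2\le C\|\Delta_k\|_2\le Cs(3/4)^{k-j}+Cs^8. \tag{12}$$

**Step 5: multiplying the errors.** Suppose that skew-symmetric matrices $\eta_1,\dots,\eta_r$ are adapted to a filtration $(\mathcal F_j)$ and satisfy

$$\|\eta_k\|_2\le Cs,\qquad\sum_{j<k}\|\mathbb E[\eta_k\mid\mathcal F_j]\|_2\le Cs. \tag{13}$$

We claim that $\Theta_r=e^{\eta_1}\cdots e^{\eta_r}$ satisfies $\mathbb E\min\{1,|\Theta_r-I|^2\}\le Crs^2$.

Choose a smooth function $V\ge\min\{1,|\cdot-I|^2\}$ on $SO(3,\mathbb C)$ that equals $|\cdot-I|^2$ near $I$ and is constant outside a compact set. Its left-invariant derivative $V'$ vanishes at $I$, and its second derivatives are bounded. Thus

$$V(\Theta_k)-V(\Theta_{k-1})\le\sum_{j<k}\big(V'(\Theta_j)-V'(\Theta_{j-1})\big)\eta_k+C|\eta_k|^2.$$

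The bracket is $\mathcal F_j$-measurable and bounded by $C|\eta_j|$. By (13), the right-hand side has expectation at most $Cs^2$, which proves the claim.

When all edges are good, the definitions of $\hat Y$ and $G^k$ give $\Pi=\Pi_1\Pi_2\Pi_3^{-1}$, with

$$\Pi_1=\prod_{k=0}^{K-1}e^{a^k_{(0,0)}},\qquad\Pi_2=\prod_{e\text{ in row }0}e^{A_e^K},\qquad\Pi_3=\prod_{k=0}^{K-1}\Omega_k^{-1}e^{a^k_{(n_{k+1}-1,0)}}.$$

Here $\Omega_k$ is the product of the $e^{A_e^k}$ over the one or two edges of level $k$ used in $\hat Y$.

Write any of these three products as $\Xi_1\cdots\Xi_r$, with the factors evaluated at $\mu+X$. Let $\Lambda_j$ be the product of its first $j$ factors at $X=0$. The $\Lambda_j$ are deterministic real rotations, and $|\Lambda_r-I|\le C\beta n$. With $\eta_j=\log(\Lambda_{j-1}\Xi_j\Lambda_j^{-1})$, the product equals $\Theta_r\Lambda_r$.

The $\eta_j$ are centred by Step 2. For $\Pi_1$ and $\Pi_3$, condition (13) follows from (a) and (12). For $\Pi_2$, reveal the noise from left to right; then $\mathbb E[\eta_k\mid\mathcal F_j]=0$ for $j\le k-2$, and (13) again holds.

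There are at most $2K+n_K\le2K+2n/h$ factors in total. The function $\min\{1,|\cdot-I|^2\}$ is invariant under inversion, which is transposition, and is subadditive under products up to a constant factor. Together with (b), this proves the lemma. ∎

### 4.4 The error of the estimator

Return to the original segment labels, and let $\Gamma_N$ belong to segment $N$ in the first window. Our estimate is a real rotation nearest to $\hat Y\Gamma_N$, or the identity if some step is undefined. By (8),

$$\hat Y\Gamma_N=R_0^{\mathsf T}\,\gamma_0^{-1}\,\Pi\,\gamma_N\,R_N.$$

By (9), $\|\gamma_0-I\|_2+\|\gamma_N-I\|_2\le C(\sigma+b)$. Projection onto the real rotations at most doubles the Frobenius error, and the event excluded in Section 4.2 has probability at most $\sigma^2$. Lemma 1 applies because $n\le N+1$ and $n\le C(1+L)$. It gives

$$\mathbb E\,\theta^2\le C\big(\sigma^2+b^2+\sigma^2\ell(\log2h+n/h)+b^2n^2\big)\le C\varrho.$$

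This completes the proof of Theorem 1. ∎

**Remark 1.** The upper bound uses only segments $0,\dots,N$ and data on one side of $t_*$, whereas the lower bound allows all data. In the range of the theorem, smoothing and sensors beyond the two segments thus improve the minimax error by at most a constant factor.

**Remark 2.** The theorem concerns the worst admissible motion. Particular motions may be easier, for instance because they reveal the biases. We have not optimised the constants, and those produced by the proof are not suitable as numerical error bounds.

## 5 Illustration

### 5.1 Lengthening and subdividing a chain

First fix $\ell$ and let $b=0$. Until the error saturates, any estimator restricted to a window of fixed duration has a worst-case mean squared error of order at least $\sigma^2N$. The rate $\sigma^2\log2N$ is reached exactly when $T$ is at least of order $N/\log2N$. It survives unknown biases exactly when $b$ is at most of order $\sigma\sqrt{\log2N}/N$. In long chains, calibration therefore becomes the limiting factor well before noise does.

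Now fix $L$ and increase $N$, keeping $\sigma^2\log2N\le c$. The minimax error stays of order $\min\{1,\sigma^2+b^2\}$, as for a single joint, although every added joint brings three degrees of freedom.

### 5.2 A linear heading model

A simplified model shows the size of the effect for moderate lengths. It is an illustration and plays no role in the proof. Let $n$ headings $\psi_i$ be independent standard Brownian motions, and let each $\psi_{i+1}-\psi_i$ be observed in independent unit white noise.

A stationary Kalman filter for one joint has gain $\sqrt2$. Adding the estimates of the separate joints gives the end-to-end variance $n/\sqrt2$. For the filter of the whole chain, the Riccati equation makes the covariance the inverse square root of the path Laplacian, on the complement of the constant vectors. Its end-to-end variance is

$$\frac4n\sum_{k<n,\ k\text{ odd}}\frac{\cos^2(\pi k/2n)}{\sin(\pi k/2n)}=\frac4\pi\log n+O(1).$$

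| Segments $n$ | 2 | 10 | 100 |
|---|---|---|---|
| Separate filters | 1.4 | 7.1 | 70.7 |
| Filter of the whole chain | 1.4 | 3.6 | 6.5 |

## 6 Conclusion

We have determined, up to constants, how the error of magnetometer-free tracking grows along a persistently excited serial chain with known sensor locations. For unbiased sensors, a fixed segment length and a sufficiently long record, the minimax mean squared error grows logarithmically with the number of joints. Short records make the growth linear, and unknown biases make it quadratic. For a fixed total length, the number of joints does not affect the order of the error while $\sigma^2\log2N$ is small. Future work could remove this last restriction, treat joints that are excited only intermittently, and develop a recursive estimator for evaluation on experimental data.
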